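\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\def\R{\mathbb R}\def\C{\mathbb C}\def\E{\mathbb E}\def\P{\mathbb P}
\def\HH{\mathbb H}\def\XX{\mathbb X}\def\X{\mathcal X}
\def\D{\mathcal D}\def\M{\mathcal M}\def\Q{\mathcal Q}\def\LL{\mathcal L}
\def\EE{\mathcal E}\def\m{\mathfrak m}\def\1{\mathbf 1}\def\ii{\mathrm i}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}

\begin{document}
\title[Determinantal densities without logarithmic loss]{Estimation of the density of a determinantal process without logarithmic loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the density of a determinantal process from $n$ independent copies, under the squared Hellinger loss. The known oracle inequalities charge $(\log n)/n$ per parameter. When $k$ eigenfunctions are approximated in a common space of dimension $D$, we remove the logarithm, with universal constants, as soon as $n/D$ exceeds a fixed power of $2k$. In this range, the minimax risk over projection processes of rank $k$ on $p$ points is of exact order $k(p-k)/n$, which confirms there a conjecture of Baraud. When each eigenfunction has its own space and the expected number of points is bounded, we replace $\log n$ by $\log\log n$ and prove that this factor is optimal.
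\end{abstract}
\maketitle

\section{Introduction}
This work originates in a question left open by \citet{B13}. From $n$ independent copies of a determinantal process, he built an estimator of its density $\Pi$ and proved an oracle inequality in which approximating an eigenfunction of the kernel in a space of dimension $D$ costs $D(\log n)/n$. Over the class $\D_{p,k}$ of projection processes of rank $k$ on $p$ points, this gives the bound $kp(\log n)/n$, and he conjectured that the logarithm is superfluous. Is it? And can it be removed from the oracle inequality itself?

The two questions have different answers. When the first $k$ eigenfunctions are approximated in the same space, we obtain an oracle inequality with variance term $kD/n$, provided that $n\ge(2k)^{\kappa}D$ for a universal $\kappa$. It contains no logarithm of $n$, $k$ or $D$, and it requires no assumption on the kernel, which may be complex. When each eigenfunction has its own space, we show that the $j$-th one costs $D\LL_j/n$, where $\LL_j\le\log(1+j)$, and where $\LL_j$ is at most of order $\log\log n$ if the expected number of points is bounded. This second bound holds for every $n$ and contains the main theorem of \citet{B13}. Finally, we prove that the factor $\log\log n$ cannot be avoided by any estimator.

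Like Baraud, we use the $T$-estimators of \citet{Bi06}. The difference lies in the control of the models. He discretizes the parameters, which leads to a global entropy and hence to the logarithm. We bound the local entropy of the densities. The difficulty is that the parameters are not identifiable, and that densities can be very close while their kernels are far apart. We show that the kernels compatible with a small Hellinger ball lie near a limited number of sets of much smaller dimension.

The closest work is that of \citet{B26}, who treats real kernels by a Bayes-like method. He obtains squared risks of order $k(D-k)\log_+(n/D)/n$ for projection processes and $p^2(\log n)/n$ for general processes on $p$ points, with $\log_+=\max(\log,1)$. He also gives deviation bounds and allows data that are not identically distributed, which we do not consider. For the estimation of a real kernel on a finite set, see \citet{BMRU} and \citet{UBMR}. The idea of reading a kernel along the cycles of its graph, and the fact that long cycles are hard to observe, come from \citet{RKT} and \citet{UBMR}. For general background we refer to \citet{Ly} and \citet{HKPV}.

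Section~\ref{s2} fixes the notation. Section~\ref{s3} presents our approximation and entropy bounds, and Section~\ref{s4} the statistical results. The proofs are gathered in Section~\ref{s5}.

\section{The background}\label{s2}
\subsection{Notations and conventions}
Let $\X$ be a metric space with a $\sigma$-finite Borel measure $\mu$, which is the counting measure in our finite examples. Let $\HH$ be the complex space $L^2(\mu)$, with $\langle\phi,\psi\rangle=\int\overline\phi\psi\,d\mu$ and norm $\norm\cdot$. We write $\norm\cdot_1$ for $L^1$-norms and $d(\phi,S)=\inf_{\psi\in S}\norm{\phi-\psi}$. For matrices and operators, $\norm\cdot$ is the operator norm. Unless they are called complex, subspaces and their dimensions are taken over $\R$. The elements of a finite-dimensional subspace are defined pointwise by fixing versions of a basis.

The Hellinger distance between densities is given by $h^2(q,q')=\frac12\int(\sqrt q-\sqrt{q'})^2$, so that $\norm{q-q'}_1\le2\sqrt2\,h(q,q')$. The letter $C$ denotes a positive universal constant that may change from line to line. We assume that $n\ge3$.

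\subsection{The probabilistic background}
The set $\XX$ of finite subsets of $\X$ carries the measure $L$ defined by
\[
\int f\,dL=f(\varnothing)+\sum_{m\ge1}\frac1{m!}\int f(\{x_1,\dots,x_m\})\,d\mu^{\otimes m},
\]
where the integrals run over distinct coordinates. For a family $\Psi=(\psi_j)$ in $\HH$ and a finite set $J$, let
$\Delta_J^\Psi(\alpha)=\det[(\psi_j(x))_{x\in\alpha,j\in J}]\1_{|\alpha|=|J|}$. Empty determinants equal $1$, and the ordering of $\alpha$ will play no role. The Cauchy--Binet formula reads
\begin{equation}\label{CB}
\int\overline{\Delta_J^\Phi}\,\Delta_J^\Psi\,dL=\det[(\langle\phi_i,\psi_j\rangle)_{i,j\in J}].
\end{equation}
A \emph{parameter} is a pair $(\Phi,\lambda)$ where $\Phi=(\phi_j)$ is a finite or infinite orthonormal sequence, $\lambda_j\in[0,1]$ and $|\lambda|^2=\sum_j\lambda_j^2<\infty$. It defines the determinantal density
\[
\Pi^{\Phi,\lambda}=\sum_Jp_J^\lambda\abs{\Delta_J^\Phi}^2,\qquad p_J^\lambda=\prod_{j\in J}\lambda_j^2\prod_{j\notin J}(1-\lambda_j^2).
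\]
The expected number of points is $|\lambda|^2$. Projection processes are those with all $\lambda_j\in\{0,1\}$.

The kernel is $K(x,y)=\sum_j\lambda_j^2\phi_j(x)\overline{\phi_j(y)}$, which we identify with its integral operator. The intensity of the ordered $m$-tuples of distinct points is $\rho_m(x_1,\dots,x_m)=\det[(K(x_i,x_j))_{i,j}]$; see \citet{HKPV}. If $K$ has rank at most $b$, there are at most $b$ points, and inclusion--exclusion gives
\begin{equation}\label{IE}
\Pi^{\Phi,\lambda}(\alpha)=\sum_{0\le m\le b-|\alpha|}\frac{(-1)^m}{m!}\int\rho_{|\alpha|+m}(\alpha,y)\,d\mu^{\otimes m}(y).
\end{equation}
For a complex subspace $S$, we denote by $\D(S,k)$ the set of determinantal densities that have a kernel of rank at most $k$ with range in $S$.

\section{The Hellinger geometry of determinantal densities}\label{s3}
\subsection{Approximation}
The following variant of the perturbation bounds of \citet{B13} does not require the approximating functions to be orthonormal.

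\begin{prop}\label{approx}
Let $(\Phi,\lambda)$ be a parameter with all $\lambda_j<1$. Let $I$ be a finite set of indices, $(S_j)_{j\in I}$ finite-dimensional subspaces and $r\ge0$ an integer. There exist $c>0$ and $u_j\in S_j$ such that
\begin{equation}\label{Lens}
q(\alpha)=c\,\det\Big[\Big(\sum_{j\in I}u_j(x)\overline{u_j(y)}\Big)_{x,y\in\alpha}\Big]\1_{|\alpha|\le r}
\end{equation}
is a density and
\[
h^2(\Pi^{\Phi,\lambda},q)\le16\sum_{j\in I}\lambda_j^2d^2(\phi_j,S_j)+16\sum_{j\notin I}\lambda_j^2+2e^{2|\lambda|^2-r}\1_{r<|I|}.
\]
If $r=|I|\le k$ and all the $S_j$ lie in a complex subspace $S$, then $q\in\D(S,k)$.
\end{prop}

\subsection{Local entropy}
We call \emph{$\eta$-cluster} a finite set of densities such that $\eta<h(q,q')\le4\eta$ for any two distinct elements. For a set $\Q$ of densities, $H(\Q,\eta)$ is the supremum of $\log|T|$ over the $\eta$-clusters $T\subset\Q$.

We first need a tool for polynomial families in which the variables have different degrees. Its proof combines the bound of \citet{Wa} with a random extraction in the manner of \citet{Du}, and with random linear forms similar to the stable projections of \citet{In}. Euclidean covering numbers of polynomial images are studied by \citet{ZK}.

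\begin{prop}\label{poly}
Let $F_\theta=\sum_\gamma\theta^\gamma f_\gamma$ be a polynomial in $\theta\in\R^d$ whose coefficients are real functions in $L^1(L)$. Let $r_1,\dots,r_d$ be positive integers such that $\sum_i\gamma_i/r_i\le1$ for each of its monomials. If every element of an $\eta$-cluster $T$ is within $L^1$-distance $\eta^2/400$ of some $F_\theta$, then
\[
\log|T|\le C\sum_{i=1}^d\log(2r_i).
\]
\end{prop}

The next result is the core of the paper.

\begin{prop}\label{entropy}
There are universal constants $C_0,\kappa_0$ such that, for all $k\ge1$ and every complex subspace $S$ of complex dimension $D\ge1$,
\begin{align}
H(\D(S,k),\eta)&\le C_0\,kD\log(2k)&&\text{for all }\eta>0,\label{crude}\\
H(\D(S,k),\eta)&\le C_0\,kD&&\text{for all }\eta\le(2k)^{-\kappa_0}.\label{fine}
\end{align}
\end{prop}

Inequality \eqref{crude} only uses the fact that the density is a polynomial of degree $2k$ in $2kD$ variables. Inequality \eqref{fine} uses the determinantal structure. The correlation functions of order at most four nearly determine the moduli of the entries of the kernel, and its phases around cycles of length four up to a few choices. A graph without such cycles is sparse, so only $O(\sqrt kD)$ phases remain free. All the other coordinates are small, and the density is nearly a polynomial of \emph{bounded} degree in them.

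\section{Statistical estimation}\label{s4}
We observe $n$ independent copies of a point process whose density $\Pi$ with respect to $L$ is arbitrary.

\subsection{The main result}
We use $T$-estimation in the following form.

\begin{prop}\label{select}
Let $(\Q_\m)$ be an at most countable family of sets of densities, and let $d_\m\ge1$ satisfy $\sum_\m e^{-d_\m}\le1$. Assume that $H(\Q_\m,\eta)\le\eta\sqrt{nd_\m}$ for all $\eta\ge\sqrt{d_\m/n}$. There is an estimator $\widehat\Pi$ such that, for every $\Pi$,
\[
C\,\E[h^2(\Pi,\widehat\Pi)]\le\inf_\m\big[h^2(\Pi,\Q_\m)+d_\m/n\big].
\]
\end{prop}

\begin{proof}
\citet[Theorem 5 and Corollary 4]{Bi06} proves the following, for a universal $c_0$. Suppose that each set of densities $T_\m$ has at most $\exp(\delta_\m x^2)$ points in any ball of radius $x\eta_\m$, for all $x\ge2$. Suppose also that $\delta_\m\ge1/2$, $n\eta_\m^2\ge c_0\delta_\m$ and $\sum_\m\exp(-n\eta_\m^2/c_0)\le1$. Then some estimator satisfies $C\,\E[h^2(\Pi,\widehat\Pi)]\le\inf_\m[h^2(\Pi,T_\m)+\eta_\m^2]$.

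Take $b=\max(4,c_0)$, $\eta_\m=b\sqrt{d_\m/n}$, and a maximal subset $T_\m$ of $\Q_\m$ with mutual distances larger than $\eta_\m$. A subset of $\Q_\m$ of diameter at most $4\eta$ is a union of at most $e^{H(\Q_\m,\eta)}$ sets of diameter at most $2\eta$. Apply this with $\eta=2^{-i}x\eta_\m$ for $i=1,2,\dots$, as long as $4\eta>\eta_\m$. It follows that a ball of radius $x\eta_\m$ contains at most $\exp(xbd_\m)$ points of $T_\m$. We may thus take $\delta_\m=bd_\m/2$.
\end{proof}

\begin{thm}\label{main}
There are universal constants $C,\kappa>0$ with the following property. Let $(S_m)_{m\in\M}$ be an at most countable family of subspaces of $\HH$ with finite dimensions $D_m\ge1$, and let $\pi$ be a sub-probability on $\M$. There is an estimator $\widehat\Pi$ that satisfies both bounds below, for every density $\Pi$ and every parameter $(\Phi,\lambda)$.

\smallskip\noindent
{\rm(i)} For all $k\ge1$ and $m\in\M$ such that $n\ge(2k)^\kappa D_m$,
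\begin{align*}
C\,\E[h^2(\Pi,\widehat\Pi)]\le h^2(\Pi,\Pi^{\Phi,\lambda})&+\sum_{j\le k}\lambda_j^2d^2(\phi_j,S_m)+\sum_{j>k}\lambda_j^2\\
&+\frac{kD_m+\log(1/\pi(m))}n.
\end{align*}
{\rm(ii)} Without any condition on $n$,
\[
C\,\E[h^2(\Pi,\widehat\Pi)]\le h^2(\Pi,\Pi^{\Phi,\lambda})+\sum_{j}\min(\lambda_j^2,O_j)+\frac1n,
\]
where $\LL_j=\log\big(1+\min(j,|\lambda|^2+\log n)\big)$ and
\[
O_j=\inf_{m\in\M}\Big[\lambda_j^2d^2(\phi_j,S_m)+\frac{D_m\LL_j+\log(1/\pi(m))}n\Big].
\]
\end{thm}

Let us compare this with \citet{B13}. His Corollary~1 has $\log n$ in place of $\LL_j$, and no factor $\lambda_j^2$ in front of $d^2(\phi_j,S_m)$. His bound is trivial when more than $n$ eigenfunctions are kept, and $\LL_j\le2\log n$ for $j\le n$. Hence (ii) implies it.

His Theorem~1 is stated for compact sets $H_m$ with $n^{-1/2}$-nets $H_m'$. Apply (ii) to a family containing one line through each point of each $H_m'$, with weight $\pi(m)/|H_m'|$. This gives
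\[
O_j\le\inf_m\Big[2\lambda_j^2d^2(\phi_j,H_m)+\frac{2+\LL_j+\log(|H_m'|/\pi(m))}n\Big].
\]
We thus recover that theorem too, with the same two improvements.

For illustration, let $\X=\{1,\dots,p\}$ with $p\ge2$. For a class $\Q$, write $R_n(\Q)=\inf_{\widehat\Pi}\sup_{\Pi\in\Q}\E[h^2(\Pi,\widehat\Pi)]$. The sign $\asymp$ denotes equality up to universal factors.

\begin{cor}\label{finite}
Let $1\le k<p$ and $\bar k=\min(k,p-k)$. Then
\[
R_n(\D_{p,k})\asymp\frac{k(p-k)}n\qquad\text{if }n\ge2p(2\bar k)^\kappa,
\]
and for all $n$,
\[
C^{-1}\min\Big(1,\frac{k(p-k)}n\Big)\le R_n(\D_{p,k})\le C\,\frac{k(p-k)\log(1+\bar k)}n.
\]
Moreover, $R_n(\D(\C^p,k))\asymp kp/n$ for $1\le k\le p$ and $n\ge2p(2k)^\kappa$. In particular, the minimax risk over all determinantal densities on $p$ points is of order $p^2/n$ for $n\ge(2p)^{\kappa+1}$.
\end{cor}

The exponent $\kappa$ given by our proof is large, and we have not tried to reduce it. For $n<2p(2\bar k)^\kappa$ we do not know whether the factor $\log(1+\bar k)$ is needed, so Baraud's conjecture remains open in that range.

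\subsection{The iterated logarithm is necessary}
When $|\lambda|\le1$, we have $\LL_j\le\log(2+\log n)$ for all $j$. In view of (i), one might hope to replace $\LL_j$ by a constant in (ii). This is impossible.

\begin{thm}\label{lower}
For every large enough $n$, there exist a finite set $\X$, integers $k\ge2$ and $D\ge\log k$, and subspaces $S_1,\dots,S_k$ of dimension at most $D$, with the following property. Let $\Q$ be the class of densities $\Pi^{\Phi,\lambda}$ with $\phi_j\in S_j$ and $\lambda_j^2=1/k$ for $j\le k$, and $\lambda_j=0$ otherwise. Then
\[
R_n(\Q)\asymp\frac{kD\log\log n}n.
\]
\end{thm}

The upper bound is Theorem~\ref{main}(ii) with $\pi$ uniform on $\{1,\dots,k\}$. The condition $D\ge\log k$ makes the terms $\log(1/\pi(m))$ negligible. Hence, for processes with at most one point on average, $\log\log n$ is the exact order of the best function of $n$ that can replace $\log n$ in Corollary~1 of \citet{B13}.

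\subsection{Rates of convergence}
Let $\X=[0,1]^d$ with Lebesgue measure. Consider the real anisotropic Besov space $\mathcal B^\beta_{p,p}$, with semi-norm $|\cdot|_{\beta,p,p}$, and assume that the harmonic mean $\bar\beta$ of $\beta_1,\dots,\beta_d$ exceeds $d(1/p-1/2)_+$. A result of \citet{Ak}, as stated in \citet[Section 4.3]{B13}, provides $(S_m)$ and $\pi$, independent of $\beta$ and $p$, with the following property. For all $\phi\in\mathcal B^\beta_{p,p}$ and all integers $D\ge1$, some $m$ satisfies
\[
D_m+\log(1/\pi(m))\le C'D,\qquad d(\phi,S_m)\le C'|\phi|_{\beta,p,p}D^{-\bar\beta/d}.
\]
Here and below, $C'$ depends on $d,\beta,p$ only.

\begin{cor}\label{besov}
Let $\vartheta=2\bar\beta/(2\bar\beta+d)$. If $\Pi=\Pi^{\Phi,\lambda}$, where $\phi_j\in\mathcal B^\beta_{p,p}$ and $\max(1,|\phi_j|_{\beta,p,p})\le B_j$, the estimator associated with this family satisfies
\[
\E[h^2(\Pi,\widehat\Pi)]\le C'n^{-\vartheta}\Big[1+\sum_j(\lambda_jB_j)^{2(1-\vartheta)}\log^\vartheta(1+j)\Big].
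\]
\end{cor}

Whenever the series converges, we obtain the classical rate $n^{-\vartheta}$ for a single density, adaptively and without logarithm. This covers all processes of finite rank, as well as geometrically decreasing $\lambda_j$ with polynomially growing $B_j$.

\section{Proofs}\label{s5}
\subsection{Proof of Proposition~\ref{approx}}
For $j\in I$, let $\psi_j$ be the projection of $\phi_j$ on $S_j$ for the inner product $\Re\langle\cdot,\cdot\rangle$. For $j\notin I$, let $\psi_j=0$. Then $\norm{\psi_j}\le1$ and $e_j:=\norm{\phi_j-\psi_j}^2=\Re\langle\phi_j,\phi_j-\psi_j\rangle$. We claim that for every finite $J$,
\begin{equation}\label{wedge}
\int\big(|\Delta_J^\Phi|-|\Delta_J^\Psi|\big)^2dL\le8a,\qquad a=\sum_{j\in J}e_j.
\end{equation}
Let $B=(\langle\phi_i,\phi_j-\psi_j\rangle)_{i,j\in J}$. By \eqref{CB} and Hadamard's inequality, the integral is at most $2-2|\det(\mathrm{Id}-B)|$. This settles the case $a>1/4$. Otherwise, the eigenvalues $b_i$ of $B$ satisfy $\sum\Re b_i=a$ and, by the inequalities of Schur and Bessel, $\sum|b_i|^2\le a\le1/4$. Since $\log|1-b|\ge-\Re b-|b|^2$ for $|b|\le1/2$, we get $|\det(\mathrm{Id}-B)|\ge e^{-2a}$, and \eqref{wedge} follows.

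Let $f=\sum_{J\subset I,|J|\le r}p_J^\lambda|\Delta_J^\Psi|^2$. The triangle inequality in $\ell^2$ and \eqref{wedge} give
\[
\int\big(\sqrt{\Pi^{\Phi,\lambda}}-\sqrt f\big)^2dL\le8\sum_j\lambda_j^2e_j+\sum_{J\subset I,|J|>r}p_J^\lambda.
\]
The last sum vanishes if $r\ge|I|$, and is always at most $e^{-r}\prod_j(1+(e-1)\lambda_j^2)\le e^{2|\lambda|^2-r}$. As $f(\varnothing)>0$, we may set $q=f/\int f$. Normalizing a vector at most doubles its distance to a unit vector, which proves the bound on $h^2$.

By the Cauchy--Binet formula, $q$ has the form \eqref{Lens} with $u_j=\lambda_j(1-\lambda_j^2)^{-1/2}\psi_j$. For the last assertion, diagonalize the kernel in \eqref{Lens} as $\sum_j\gamma_j^2(1-\gamma_j^2)^{-1}\phi_j'(x)\overline{\phi_j'(y)}$, with at most $k$ orthonormal functions $\phi'_j\in S$. The same formula shows that $q$ is proportional, hence equal, to $\Pi^{\Phi',\gamma}$.

\subsection{Proof of Proposition~\ref{poly}}
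Assume that $|T|\ge2$. Fix $q_0\in T$ and write $F_q=F_{\theta(q)}$ for the approximant of $q\in T$. On the real span of $T$ and the $f_\gamma$, set
\[
\Upsilon(g)=\frac1{\eta^2}\int\Big(\sqrt{q_0^2+g^2}-q_0\Big)dL=\frac1{\eta^2}\int\frac{g^2}{\sqrt{q_0^2+g^2}+q_0}\,dL,
\]
with $0/0=0$. This function is even, convex and $\eta^{-2}$-Lipschitz for $\norm\cdot_1$.

For $g=q-q_0$, the denominator is at least $\frac23(q+q_0)$. Hence $\Upsilon(q-q_0)\le6h^2(q,q_0)/\eta^2\le96$.

Now let $g=q-q'$ with $q\ne q'$ in $T$, and note that $\int g^2/(2q_0+|g|)\le\eta^2\Upsilon(g)$. On $\Omega=\{q_0\le4\max(q,q')\}$ we have $(\sqrt q-\sqrt{q'})^2\le9g^2/(2q_0+|g|)$. Off $\Omega$ we have $2q_0+|g|\le9q_0/4\le9(\sqrt{q_0}-\sqrt q)^2$, whose integral is at most $288\eta^2$. Using $(\sqrt q-\sqrt{q'})^2\le|g|$ and the Cauchy--Schwarz inequality off $\Omega$, we obtain $2\le9\Upsilon(g)+17\sqrt{\Upsilon(g)}$. Thus $\Upsilon(g)\ge1/100$. By the Lipschitz property,
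\begin{equation}\label{ups}
\Upsilon(F_q-F_{q_0})\le97,\qquad\Upsilon(F_q-F_{q'})\ge1/200.
\end{equation}

For $a\ge0$, the function $t\mapsto\sqrt{a^2+t^2}-a$ is conditionally negative definite: it is the L\'evy exponent of a normal inverse Gaussian law, or of the Cauchy law if $a=0$. So $\Upsilon$ is conditionally negative definite too. By the theorems of Schoenberg and Bochner, there is a random linear form $X$ with $\E e^{\ii X(g)}=e^{-\Upsilon(g)}$. By convexity, $\Upsilon(tg)\le|t|\Upsilon(g)$ for $|t|\le1$, and the reverse inequality holds for $|t|\ge1$. With $u=10^{-3}$, \eqref{ups} gives
\[
\P\big[|X(F_q-F_{q_0})|>2/u\big]\le\frac1u\int_{-u}^u(1-e^{-97|t|})\,dt\le0.1.
\]
By Fourier inversion, $X(F_q-F_{q'})$ has a density bounded by $201/\pi<64$. So, with probability at least $1/2$, the numbers $X(F_q-F_{q_0})$ and $X(F_{q'}-F_{q_0})$ lie in $[-2000,2000]$ and differ by at least $10^{-3}$.

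Let $U$ be independent of $X$ and uniform on this interval. The random polynomial $P(\theta)=X(F_\theta-F_{q_0})-U$ has opposite signs at $\theta(q)$ and $\theta(q')$ with probability at least $10^{-7}$. Take $s=\lceil2\cdot10^7\log|T|\rceil$ independent copies. By a union bound, there is a realization $P_1,\dots,P_s$ for which the points $\theta(q)$ have distinct sign vectors, with no zero entry.

\citet[Theorem 2]{Wa} shows that the complement of the zero sets of $s'\ge d$ polynomials of degree at most $R$ on $\R^d$ has at most $(8eRs'/d)^d$ connected components. After rescaling $\theta$, we may assume that all $\theta(q)$ lie in $(-1,1)^d$. Add the $2d$ polynomials $1\pm\theta_i$ to our list. Let $R=\prod_ir_i$, and substitute for $\theta_i$ the Chebyshev polynomial of degree $R/r_i$ in a new variable $y_i$. All the resulting polynomials have degree at most $R$. The preimage of $(-1,1)^d$ consists of $\prod_i(R/r_i)$ disjoint open boxes, each of which is mapped onto $(-1,1)^d$. Each box therefore contains at least $|T|$ components, and
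\[
|T|\le\big(8e(2+s/d)\big)^d\prod_ir_i.
\]
Since $\log(8e(2+s/d))\le C+(\log|T|)/(2d)$, the result follows.

\subsection{Three lemmas}
\begin{lem}\label{gram}
Let $z,z^0\in L^1(\mu)$ be complex functions such that
\[
\iint\abs{\Re\big(z(x)\overline{z(x')}-z^0(x)\overline{z^0(x')}\big)}d\mu(x)d\mu(x')\le\delta.
\]
For some $\zeta$ of modulus $1$, $\min(\|\zeta z-z^0\|_1,\|\zeta z-\overline{z^0}\|_1)\le C\sqrt\delta$.
\end{lem}
\begin{proof}
By symmetry, assume that $\norm z_1\le\|z^0\|_1=b$. We may also assume that $b>\sqrt\delta$. There is a real $g$ with $|g|\le1$ and $|\int gz^0|\ge b/2$. Rotate $z$ and $z^0$ so that $u=\int gz\ge0$ and $u_0=\int gz^0\ge b/2$. Integrating against $g(x)g(x')$ gives $|u^2-u_0^2|\le\delta$, so $|u-u_0|\le2\delta/b$. Integrating against $g(x')$ gives $\|u\Re z-u_0\Re z^0\|_1\le\delta$. Therefore $\|\Re z-\Re z^0\|_1\le6\delta/b\le6\sqrt\delta$.

It follows that the real functions $\Im z$ and $\Im z^0$ satisfy the hypothesis with $13\delta$. For real functions, the rotations above are changes of sign. The same argument thus gives $\|\Im z\mp\Im z^0\|_1\le6\sqrt{13\delta}$ for one of the two signs.
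\end{proof}

\begin{lem}\label{bss}
If $S'\subset\HH$ is the complex span of $D'$ functions, there is a positive measure $\widehat\mu$ with at most $8D'$ support points such that $\norm f^2\le\int|f|^2d\widehat\mu\le9\norm f^2$ for all $f\in S'$.
\end{lem}
\begin{proof}
Let $e=(e_1,\dots,e_d)^\top$, with $d\le2D'$, be an orthonormal basis of the real span of the real and imaginary parts of these functions. Discard the null set on which their expansions in this basis fail. The identity matrix $\int ee^\top d\mu$ is a finite positive combination of matrices $e(x)e(x)^\top$, because the mean of a random vector lies in the convex hull of its values. By \citet[Theorem 3.1]{BSS}, a decomposition of the identity of $\R^d$ into positive rank-one matrices can be reweighted so that at most $4d$ terms remain and the sum has its spectrum in $[1,9]$.
\end{proof}

Fix $k$ and a finite-dimensional complex subspace $S$. For the kernel $K$ of any operator on $S$, Hermitian or not, let $\mathsf P(K)$ be the right-hand side of \eqref{IE} with $b=3k$. This is a complex polynomial of degree at most $3k$ in $K$, with values in $L^1(L)$.

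\begin{lem}\label{markov}
Let $W\subset S$ be a complex subspace of complex dimension at most $3k$. If $K$ and $E$ are operators on $W$ and $0\le K\le\mathrm{Id}_W$, then $\norm{\mathsf P(K+E)}_1\le\exp(72k^2\norm E)$.
\end{lem}
\begin{proof}
On the convex set $\mathcal K=\{0\le K\le\mathrm{Id}_W\}$, the values of $\mathsf P$ are densities. Let $Q$ be an $L^1$-valued complex polynomial of degree at most $3k$, with norm at most $1$ on $\mathcal K$. The Markov brothers' inequality on $[0,1]$, which extends to vector values by duality, gives $\norm{\partial_{K'-K}Q(K)}_1\le2(3k)^2$ for $K,K'\in\mathcal K$. An operator of norm at most $1$ can be written $K_1-K_2+\ii(K_3-K_4)$ with $K_l\in\mathcal K$, and each $K_l$ may be replaced by $K_l-K$ in this expression. Hence $\norm{\partial_EQ}_1\le72k^2\norm E$ on $\mathcal K$. Iterate this bound, starting from $\mathsf P$, and use Taylor's formula.
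\end{proof}

\subsection{Proof of Proposition~\ref{entropy}}
We may assume that $k\le D$. The kernels under consideration can be written $\sum_{j\le k}u_j(x)\overline{u_j(y)}$ with $u_j\in S$. So \eqref{crude} follows from \eqref{IE} and Proposition~\ref{poly}, with all $r_i=2k$.

We turn to \eqref{fine}. Let $A$ be a large universal integer and $\kappa_0=A^2$. Set
\[
\sigma=\eta^{1/A}\le(2k)^{-A},\qquad\tau=\eta^{1/40}=\sigma^{A/40}.
\]
We write $a\lesssim b$ when $a\le\sigma^{-C}b$ for a universal $C$ \emph{that does not depend on $A$}. This notation absorbs constants and fixed powers of $k$. We choose $A$ so large that the finitely many bounds of the form $a\lesssim\tau$ below imply $a\le\sigma$.

Let $T\subset\D(S,k)$ be an $\eta$-cluster. For each $q\in T$, fix a kernel $K$ with $\lambda_1\ge\dots\ge\lambda_k$ and $\phi_1,\dots,\phi_k\in S$. Fix one element $q^0\in T$, and mark the objects attached to it by a superscript $0$. For $m\le4$ we have $\norm{\rho_m}_1\le k^m$ and $\|\rho_m-\rho_m^0\|_1\le k^m\|q-q^0\|_1\lesssim\eta$. Define
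\[
c_m(x_1,\dots,x_m)=\sum_{\gamma}\prod_{i=1}^mK(x_i,x_{\gamma(i)}),
\]
where $\gamma$ runs over the $m$-cycles. Expanding determinants into cycles shows that $c_m$ is a universal linear combination of products of correlation functions in disjoint sets of variables. Therefore
\begin{equation}\label{cum}
\|c_m-c_m^0\|_1\lesssim\eta\qquad(m\le4).
\end{equation}

\subsubsection*{Step 1: common reference points}
For $q\in T$, let $r$ be the number of $j$ with $\lambda_j^2\ge\sigma$. If $r=0$, the families indexed by $i\le r$ below are empty and Steps 2 and 3 are void. Draw $Y=(Y_1,\dots,Y_r)$ with density $|\det U|^2/r!$, where $U=(\phi_j(Y_i))_{i,j\le r}$. This way of selecting columns of a kernel is that of \citet{BBC}. The densities of $Y_i$ and of $(Y_i,Y_j)$, $i\ne j$, are respectively at most
\begin{equation}\label{marg}
\sigma^{-1}K(y,y)\qquad\text{and}\qquad\sigma^{-2}K(y,y)K(y',y').
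\end{equation}

Let $l_1,\dots,l_r$ be the basis of the complex span of $\phi_1,\dots,\phi_r$ with $l_i(Y_j)=\1_{i=j}$. By Cramer's rule, $l_i(x)\det U$ is the determinant obtained on replacing $Y_i$ by $x$. Hence, for all $f\ge0$,
\begin{equation}\label{lag}
\E\big[f(Y_i)\norm{l_i}^2\big]\le\int f\,d\mu.
\end{equation}
The matrix $K_Y=(K(Y_i,Y_j))_{i,j}$ dominates $\sigma UU^*$, so that
\begin{equation}\label{inv}
(K_Y^{-1})_{ii}\le\sigma^{-1}((UU^*)^{-1})_{ii}=\sigma^{-1}\norm{l_i}^2.
\end{equation}
Let $V(x)=(\lambda_j\phi_j(x))_{j\le k}\in\C^k$, and let $(u_j(x))_{j\le k}$ be its component orthogonal to $V(Y_1),\dots,V(Y_r)$. Then $u_j\in S$ and
\begin{equation}\label{nys}
K(x,y)=\sum_{i,j\le r}K(x,Y_i)(K_Y^{-1})_{ij}K(Y_j,y)+\sum_{j\le k}u_j(x)\overline{u_j(y)}.
\end{equation}
The first $r$ coordinates of $V(x)-\sum_il_i(x)V(Y_i)$ vanish. With $f=\sum_{j>r}\lambda_j^2|\phi_j|^2$, this yields
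\[
\sum_j|u_j(x)|^2\le(r+1)\Big[f(x)+\sum_i|l_i(x)|^2f(Y_i)\Big].
\]
By \eqref{lag}, $\E\sum_j\norm{u_j}^2\le(k+1)^2k\sigma\le4k^3\sigma$.

Let $K_S$ be the kernel of the orthogonal projection on $S$. Put $w_i=K^0(Y_i,Y_i)$ and
\[
a_i(x)=\frac{K(x,Y_i)}{\sqrt{w_i}},\qquad g_{ij}=\frac{K(Y_i,Y_j)}{\sqrt{w_iw_j}},\qquad G=(g_{ij}),\qquad z_{ij}=a_i\overline{a_j}.
\]
Define $a_i^0,g_{ij}^0,z_{ij}^0$ from $K^0$ with the same $Y$. We apply Markov's inequality $O(k^2)$ times, using \eqref{cum}--\eqref{inv}. The bound on $c_1$ gives $|w_i-K(Y_i,Y_i)|\lesssim\eta K(Y_i,Y_i)$, so that $w_i/K(Y_i,Y_i)\in[1/2,2]$ and we may normalize by either quantity. We find that, with probability at least $1/2$, this holds together with the following bounds, for all $i$ and all $j\ne i$:
\begin{gather}
\sum_{l}\norm{u_l}^2\le16k^3\sigma,\qquad\|G^{-1}\|\lesssim1,\qquad K_S(Y_i,Y_i)\lesssim Dw_i,\label{g1}\\
\big\||a_i|^2-|a_i^0|^2\big\|_1\lesssim\eta,\qquad\big||g_{ij}|^2-|g_{ij}^0|^2\big|\lesssim\eta,\label{g2}\\
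\big\|\Re(g_{ij}z_{ij}-g_{ij}^0z_{ij}^0)\big\|_1\lesssim\eta,\qquad\big\|(c_4-c_4^0)(\cdot,\cdot,Y_i,Y_j)\big\|_1\lesssim\eta w_iw_j.\label{g3}
\end{gather}
Here we used $c_2=|K|^2$ and $c_3(x,Y_i,Y_j)=2w_iw_j\Re(g_{ij}z_{ij}(x))$. On this event we also have $|a_i(x)|^2\le2K(x,x)$ and $|a_i^0(x)|^2\le K^0(x,x)$.

The law of $Y$ depends on $q$. However, by Hadamard's inequality its density is at most $\prod_iK_S(y_i,y_i)$, which does not depend on $q$ and has integral $D^r$. We can therefore fix $r$ and a single $Y$ such that all these bounds hold for every $q$ in a subset $T_1\subset T$ with
\[
|T_1|\ge|T|/(2(k+1)D^k).
\]
From now on, $w_i$, $a_i^0$ and $g_{ij}^0$ do not depend on $q\in T_1$.

\subsubsection*{Step 2: relative phases}
For $i\ne j$, write $g_{ij}^0=|g_{ij}^0|\zeta_{ij}^0$ with $|\zeta_{ij}^0|=1$. We claim that for each $q\in T_1$ there is $\zeta_{ij}$ of modulus $1$ such that
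\[
e_{ij}=\min\Big(\big|\zeta_{ij}z_{ij}-\zeta_{ij}^0z_{ij}^0\big|,\big|\zeta_{ij}z_{ij}-\overline{\zeta_{ij}^0z_{ij}^0}\big|\Big)
\]
satisfies $\norm{e_{ij}}_1\lesssim\eta^{1/8}$. We drop the indices. By \eqref{g2}, both $\big||g|-|g^0|\big|$ and $\big\||z|-|z^0|\big\|_1$ are $\lesssim\eta^{1/2}$.

Suppose first that $|g^0|\le\eta^{1/4}$. Among the six terms of $c_4(x,x',Y_i,Y_j)/(w_iw_j)$, the two in which $Y_i$ and $Y_j$ are not adjacent add up to $2\Re(z(x)\overline{z(x')})$. Each of the other four has modulus at most $2|g|K(x,x)K(x',x')$. The same holds for $K^0$. By \eqref{g3}, Lemma~\ref{gram} applies with $\delta\lesssim\eta^{1/4}$, and the claim follows.

Suppose now that $|g^0|>\eta^{1/4}$, and choose $\zeta$ with $g=|g|\zeta$. By \eqref{g3}, $\|\Re(\zeta z-\zeta^0z^0)\|_1\lesssim\eta^{1/4}$. For complex numbers $b,b'$,
\[
(|\Im b|-|\Im b'|)^2\le\big(\big||b|-|b'|\big|+|\Re(b-b')|\big)(|b|+|b'|).
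\]
The Cauchy--Schwarz inequality then gives $\big\||\Im(\zeta z)|-|\Im(\zeta^0z^0)|\big\|_1\lesssim\eta^{1/8}$, which proves the claim.

\subsubsection*{Step 3: few phases are free}
Set
\[
s^2=\sum_i|a_i^0|^2,\qquad e_q=\sum_i\big||a_i|^2-|a_i^0|^2\big|+\sum_{i\ne j}e_{ij},
\]
so that $\norm s\le k$ and $\norm{e_q}_1\lesssim\tau^5$. Let $\bar e$ be the average of the $e_q$ over $T_1$. Apply Lemma~\ref{bss} to $S+\C s+\C\sqrt{\bar e}$. We get a measure $\widehat\mu$ with $M\le24D$ atoms such that $\int s^2d\widehat\mu\lesssim1$ and $\int\bar e\,d\widehat\mu\lesssim\tau^5$. Thus $\int e_q\,d\widehat\mu\lesssim\tau^5$ for all $q$ in a subset $T_2\subset T_1$ with $|T_2|\ge|T_1|/2$.

Let $q\in T_2$. Call an atom $x$ \emph{good} if $s(x)>0$ and $e_q(x)\le\tau^3s^2(x)/2$. At the other atoms, $\sum_i|a_i|^2\le3e_q/\tau^3$. At good atoms, $\big||a_i|-|a_i^0|\big|\le\tau s$.

Form a bipartite graph by joining a good atom $x$ to an index $i\le r$ when $|a_i^0(x)|\ge\tau s(x)$. This graph depends on $q$ only through the set of good atoms. On an edge $(x,i)$ we have $a_i(x)\ne0$, and we set $\chi_{xi}=a_i(x)/|a_i(x)|$. If $(x,i)$ and $(x,j)$ are distinct edges, then $e_{ij}(x)\le\tau|z_{ij}^0(x)|/2$. So $\zeta_{ij}\chi_{xi}\overline{\chi_{xj}}$ is within $\tau$ of one of two unimodular numbers that do not depend on $q$. Around a cycle $x,i,x',j$ of length four, the factor $\zeta_{ij}$ cancels, and we obtain
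\begin{equation}\label{hol}
\big|\chi_{xi}-c\,\chi_{xj}\overline{\chi_{x'j}}\chi_{x'i}\big|\le2\tau,
\end{equation}
where $c$ belongs to a list of four numbers that does not depend on $q$.

By a fixed rule, choose a maximal set $\mathcal F$ of edges that contains no cycle of length four. This is the greedy spanner of \citet{ADDJS}. For every other edge $(x,i)$, fix a cycle $x,i,x',j$ whose three remaining edges are in $\mathcal F$. Two indices have at most one common neighbour in $\mathcal F$. As in \citet{KST}, the $\mathcal F$-degrees $d_x$ of the atoms therefore satisfy $\sum_xd_x(d_x-1)\le k^2$. Since $k\le D$,
\[
|\mathcal F|\le M+k\sqrt M\le C\sqrt kD.
\]

The \emph{type} of $q$ consists of its set of good atoms and of the constants $c$ in \eqref{hol} for the chosen cycles. There are at most $2^M4^{kM}$ types. Fix one. For $\omega\in\C^{\mathcal F}$, define on the atoms
\[
b_i(\omega)(x)=\begin{cases}
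|a_i^0(x)|\,\omega_{xi}&\text{if }(x,i)\in\mathcal F,\\
|a_i^0(x)|\,c\,\omega_{xj}\overline{\omega_{x'j}}\omega_{x'i}&\text{if $(x,i)$ is another edge},\\
0&\text{otherwise.}
\end{cases}
\]
If $q$ has this type and $\omega$ is the restriction of $\chi$ to $\mathcal F$, then $|a_i-b_i(\omega)|\le3\tau s$ at good atoms. Hence
\[
\int|a_i-b_i(\omega)|^2d\widehat\mu\le9\tau^2\int s^2d\widehat\mu+3\tau^{-3}\int e_q\,d\widehat\mu\lesssim\tau^2.
\]
Let $B_i(\omega)\in S$ be the least-squares approximation of $b_i(\omega)$ in $L^2(\widehat\mu)$. It is a polynomial of degree at most $3$ in the real coordinates of $\omega$. Since $a_i\in S$, Lemma~\ref{bss} gives
\begin{equation}\label{tube}
a_i=B_i(\omega)+v_i,\qquad v_i\in S,\quad\norm{v_i}\lesssim\tau.
\end{equation}

We need a similar description of $G^{-1}$. Note that $g_{ij}=a_j(Y_i)/\sqrt{w_i}$. If $D\le k^2$, let $G(\omega)_{ij}=B_j(\omega)(Y_i)/\sqrt{w_i}$. Then $\norm{G-G(\omega)}\lesssim\tau$, because $|v_j(Y_i)|^2\le K_S(Y_i,Y_i)\norm{v_j}^2$ and $D\lesssim1$ in \eqref{g1}. If $D>k^2$, append the entries of $G$ to $\omega$, which adds fewer than $D$ complex coordinates, and let $G(\omega)$ be the matrix of these coordinates.

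In both cases, \eqref{g1} shows that $G(\omega)$ is invertible at the value of $\omega$ attached to $q$. Append one more coordinate $\omega_0$, with value $1/\det G(\omega)$, and let $\Gamma(\omega)=\omega_0\operatorname{adj}G(\omega)$. This polynomial has degree at most $3k$, and
\begin{equation}\label{tubeG}
G^{-1}=\Gamma(\omega)+Z,\qquad\norm Z\lesssim\tau.
\end{equation}
The enlarged vector $\omega$ still has at most $C\sqrt kD$ real coordinates.

\subsubsection*{Step 4: reduction of the degree}
Let $\xi=(v,Z,u)$, which has at most $6kD$ real coordinates. Define
\begin{align*}
\mathsf K(\omega,\xi)(x,y)={}&\sum_{i,j\le r}(\Gamma(\omega)+Z)_{ij}\,(B_i(\omega)+v_i)(x)\,\overline{(B_j(\omega)+v_j)(y)}\\
&+\sum_{j\le k}u_j(x)\overline{u_j(y)}.
\end{align*}
This polynomial map depends only on the type. Let $F_{\omega,\xi}$ be the real part of the sum of the terms of $\mathsf P(\mathsf K(\omega,\xi))$ whose degree in $\xi$ is less than $12A$. Its degree in $\omega$ is at most $3k(3k+6)\le27k^2$.

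Take $q\in T_2$ of the given type, with its values of $\omega$ and $\xi$. By \eqref{nys}, $K=\mathsf K(\omega,\xi)$. For real $t$,
\[
\mathsf K(\omega,t\xi)=K+\sum_{b=1}^3(t^b-1)E_b,
\]
where $E_b$ collects the terms of degree $b$ in $\xi$. All these operators act on the complex span $W$ of the $B_i(\omega)$, $v_i$ and $u_j$, whose complex dimension is at most $3k$. By \eqref{g1}, \eqref{tube} and \eqref{tubeG}, the terms involving $v$ or $Z$ have total norm $\lesssim\tau$. Thus $\norm{E_b}\le17k^3\sigma$.

Extend the right-hand side to complex $t$. For $|t|\le\sigma^{-1/4}$, it differs from $K$ by at most $102k^3\sigma^{1/4}$ in norm, which is at most $(72k^2)^{-1}$ for $A$ large. By Lemma~\ref{markov}, its image under $\mathsf P$ is a polynomial in $t$ with $L^1$-norm at most $e$ on this disc. Its value at $t=1$ is $q$. Cauchy's estimates give
\[
\norm{q-F_{\omega,\xi}}_1\le e\sum_{b\ge12A}\sigma^{b/4}\le2e\eta^3\le\eta^2/400.
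\]
Apply Proposition~\ref{poly} with $r_i=54k^2$ for the coordinates of $\omega$ and $r_i=24A$ for those of $\xi$. The logarithm of the number of elements of $T_2$ of the given type is at most
\[
C\big[\sqrt kD\log(108k^2)+kD\log(48A)\big],
\]
which is at most a universal multiple of $kD$. Therefore
\[
|T|\le4(k+1)D^k\,2^M4^{kM}e^{CkD},
\]
and \eqref{fine} is proved.

\subsection{Proof of Theorem~\ref{main}}
We discard the $m$ with $\pi(m)=0$. We apply Proposition~\ref{select} to the union of the three families below, where $C_1\ge\max(3,C_0)$ is a large universal constant.

The first family consists of the sets $\D(S_m+\ii S_m,k)$ with $n\ge(2k)^\kappa D_m$, and $d_\m=C_1kD_m+\log(1/\pi(m))$. Let $\eta\ge\sqrt{d_\m/n}$. If $\eta\le(2k)^{-\kappa_0}$, then \eqref{fine} bounds the entropy by $d_\m\le\eta\sqrt{nd_\m}$. Otherwise, for a large enough universal $\kappa$,
\[
\eta\sqrt{nd_\m}\ge(2k)^{\kappa/2-\kappa_0}D_m\ge C_0kD_m\log(2k),
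\]
and \eqref{crude} applies.

The second family is indexed by $\m=(r,m_1,\dots,m_k)$ with $1\le r\le k$. The set $\Q_\m$ consists of the densities \eqref{Lens} with $I=\{1,\dots,k\}$ and $u_i\in S_{m_i}$. By the Cauchy--Binet formula, each monomial of \eqref{Lens} has degree $1$ in $c$, degree $2$ in at most $r$ of the $u_i$, and degree $0$ in the others. Give the weight $2$ to $c$, and the weight $12\min(i^2,r)$ to the coordinates of $u_i$. For $|J|\le r$,
\[
\frac12+\sum_{i\in J}\frac2{12\min(i^2,r)}\le\frac12+\frac16\Big(\sum_{i\ge1}\frac1{i^2}+1\Big)\le1.
\]
By Proposition~\ref{poly}, $H(\Q_\m,\eta)\le d_\m$ for all $\eta$, where
\[
d_\m=\sum_{i=1}^k\big[C_1D_{m_i}\log(1+\min(i,r))+\log(1/\pi(m_i))\big].
\]

The third family has a single model, reduced to the density $\1_{\alpha=\varnothing}$, with $d_\m=2$. Altogether, $\sum_\m e^{-d_\m}\le\sum_{k\ge1}(1+k)e^{-2k}+e^{-2}\le1$.

As $t\uparrow1$, $\Pi^{\Phi,t\lambda}$ tends to $\Pi^{\Phi,\lambda}$ in $L^1$. The remaining terms of (i) and (ii) do not increase when $\lambda$ is replaced by $t\lambda$. So we may assume that all $\lambda_j<1$. Then (i) follows from Proposition~\ref{approx}, with $I$ the set of indices $j\le k$ and $r=|I|$, and from the triangle inequality.

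For (ii), the set $I=\{j:O_j<\lambda_j^2\}$ is finite because $O_j\ge(\log2)/n$. If it is empty, use the third family and Proposition~\ref{approx} with $r=0$. Otherwise, write $I=\{j_1<\dots<j_k\}$. Choose $m_i$ attaining $O_{j_i}$ up to a factor $2$, and take $r=\min(k,\lceil2|\lambda|^2+\log n\rceil)$. Then $\log(1+\min(i,r))\le2\LL_{j_i}$, and the last term in Proposition~\ref{approx} is at most $2/n$. The model $(r,m_1,\dots,m_k)$ gives (ii).

\subsection{Proof of Theorem~\ref{lower}}
Only the lower bound remains to be proved. Let $\ell=\lfloor(\log n)^{1/4}\rfloor$, which we assume large. By \citet{ES}, for all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most $4d^g$ vertices. Take such a graph $(V,\EE)$ with $d=\ell^2$ and $g=2\ell+2$. Put $k=|V|$, $t=1/k$ and $D=2\ell^2+1$. Then $\log k\le C\ell\log\ell\le D$ and $|\EE|=k\ell^2/2\ge kD/6$. Define $\rho$ and $\varepsilon$ by
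\[
\rho=\frac{|\EE|\log\ell}{20n}=2(4t)^{\ell+1}\varepsilon^{2\ell+1}.
\]
We shall prove that $\rho\le CR_n(\Q)$. We have $n\varepsilon^{2\ell+1}\le k^{\ell+4}$, so $\varepsilon\le e^{-\ell^3/3}$ and
\begin{equation}\label{rare}
n(5k^2\varepsilon)^{2\ell+2}\le e^{C\ell^2\log\ell}\varepsilon\le1/4.
\end{equation}

\subsubsection*{The construction}
Run the lazy simple random walk for $\ell$ steps from a uniform vertex. A \emph{chord} is a pair $c$ of vertices at distance $j(c)\in\{1,\dots,\ell\}$. Let $w_c$ be the probability that $c$ is the pair of endpoints of the walk. Edges and chords are called \emph{links}. They form a multigraph with at most $k^2$ links, and we orient each link $e$ arbitrarily from $e^-$ to $e^+$.

An edge has \emph{order} $1$ and weight $a_e=\varepsilon$. A chord has order $2\ell+1-j(c)$ and weight
\[
a_c=\varepsilon^{2\ell+1-j(c)}(4t)^{\ell-j(c)}w_c.
\]
A chord and the unique geodesic joining its endpoints form a \emph{basic cycle}, of total order $2\ell+1$. Every other cycle of links has order at least $2\ell+2$. Indeed, it has either no chord, or one chord and a longer path, or at least two chords, each of order at least $\ell+1$.

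Let $\X$ consist of the vertices and of the pairs $(e,s)$, where $e$ is a link and $s^4=1$. For $\theta\in(\R/2\pi\mathbb Z)^\EE$, extended by $0$ to the chords, set
\[
\phi_{e^-}(e,s)=\sqrt{a_e},\qquad\phi_{e^+}(e,s)=\sqrt{a_e}\,s\exp(\ii\theta_e),\qquad\phi_v(v)=\Big(1-4\sum_{e\ni v}a_e\Big)^{1/2},
\]
all other values being $0$. The family $(\phi_v)_{v\in V}$ is orthonormal because $\sum_ss=0$. As $\theta$ varies, $\phi_v$ stays in a subspace $S_v$ of dimension at most $D$. Let $\Pi_\theta\in\Q$ be the corresponding density, with $\lambda_v^2=t$. We distinguish three kinds of configurations $\alpha$.

\smallskip
(a) \emph{The links that appear in $\alpha$ form a forest.} Multiplying the rows and columns of $(\phi_v(x))_{x\in\alpha,v\in V}$ by unimodular numbers removes $\theta$. So $\Pi_\theta(\alpha)$ does not depend on $\theta$.

\smallskip
(b) \emph{The set $\alpha$ consists of a set $\alpha_0$ of vertices and of one point $(e,s_e)$ for each link $e$ of the basic cycle of some chord $c$.} Let $V_c$ be the set of the $j(c)+1$ vertices of this cycle. Then $\Delta_J^\Phi(\alpha)=0$ unless $J$ is the disjoint union of $V_c$ and $\alpha_0$, in which case
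\[
|\Delta_J^\Phi(\alpha)|^2=|1-\varsigma z_c(\theta)|^2\prod_ea_e\prod_{v\in\alpha_0}\phi_v(v)^2.
\]
Here $z_c(\theta)$ is the product of the $\exp(\pm\ii\theta_e)$ along the geodesic, and $\varsigma=\prod_e(-s_e^{\pm1})$ along the cycle, with signs given by the orientations. Each fourth root of unity $\varsigma$ arises from $4^{j(c)}$ choices of $(s_e)$. Summing over these and over $\alpha_0$, the probability of observing $(c,\varsigma)$ is
\begin{equation}\label{cell}
\frac{\rho\,w_cb_c}8\,|1-\varsigma z_c(\theta)|^2,\qquad b_c=\prod_{v\notin V_c}\big(1-t+t\phi_v(v)^2\big)\in[1/2,1].
\end{equation}
The same summation, with $4$ in place of $|1-\varsigma z_c(\theta)|^2$, shows that the sum of $\sup_\theta\Pi_\theta(\alpha)$ over the configurations of kind (b) is at most $2\rho$.

\smallskip
(c) \emph{All other configurations.} Their points $(e,s)$ have total order at least $2\ell+2$. So $\alpha$ contains a set of at most $2\ell+2$ such points with total order at least $2\ell+2$. There are at most $(5k^2)^{2\ell+2}$ such sets. The diagonal of the kernel at $(e,s)$ is $2ta_e\le a_e$, so by Hadamard's inequality each set is contained in the process with probability at most $\varepsilon^{2\ell+2}$. By \eqref{rare}, the sample contains a configuration of kind (c) with probability at most $1/4$.

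\subsubsection*{A large separated family}
For $\delta\in(\R/2\pi\mathbb Z)^\EE$, set $\delta(e^-,e^+)=\delta_e=-\delta(e^+,e^-)$ and
\[
(M_\delta f)(u)=\frac12f(u)+\frac1{2\ell^2}\sum_{v\sim u}\exp(\ii\delta(u,v))f(v).
\]
This operator is self-adjoint for the uniform probability on $V$, with spectrum in $[0,1]$. Since the girth exceeds $2\ell$, the phase accumulated by a walk of $\ell$ steps is that of the geodesic between its endpoints. For unimodular $z,z'$,
\[
\sum_{\varsigma^4=1}\big(|1-\varsigma z|-|1-\varsigma z'|\big)^2\ge\frac14\sum_{\varsigma^4=1}\big(\Re(\varsigma(z-z'))\big)^2=\frac{|z-z'|^2}2.
\]
Hence \eqref{cell} yields
\begin{equation}\label{sep}
h^2(\Pi_\theta,\Pi_{\theta'})\ge\frac\rho{64}\sum_cw_c|z_c(\theta)-z_c(\theta')|^2=\frac\rho{32}\big(1-\langle\1,M_{\theta-\theta'}^\ell\1\rangle\big).
\end{equation}

Let $\mathcal B=\{\delta:\langle\1,M_\delta^\ell\1\rangle\ge15/16\}$, which is a symmetric set. We bound its Haar probability by a rounding argument in the spirit of \citet{BaSS}. Let $\delta\in\mathcal B$ and $f=M_\delta^\ell\1$. Then $|f|\le1$, and $\Re f$ has mean at least $15/16$. So $|f|<1/2$ on at most $1/8$ of the vertices, which touch at most $1/4$ of the edges. Moreover,
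\begin{align*}
\frac1{|\EE|}\sum_{e\in\EE}\big|f(e^-)-\exp(\ii\delta_e)f(e^+)\big|^2&=4\langle f,(\mathrm{Id}-M_\delta)f\rangle\\
&\le4\max_{0\le x\le1}x^{2\ell}(1-x)\le\frac2\ell.
\end{align*}
Thus at least half of the edges satisfy both $|f(e^+)|\ge1/2$ and $|f(e^-)-\exp(\ii\delta_e)f(e^+)|\le\sqrt{8/\ell}$. Round the values of $f$ to an $\ell^{-1/2}$-net of the unit disc with at most $9\ell$ points. Given the rounded function and this set of edges, each of the corresponding $\delta_e$ is confined to an arc of length at most $C/\sqrt\ell$. The probability of $\mathcal B$ is therefore at most
\[
(9\ell)^k\,2^{|\EE|}\,(C/\sqrt\ell)^{|\EE|/2}\le\ell^{-|\EE|/5}.
\]
A greedy choice gives a finite set $\Theta$ with $|\Theta|\ge\ell^{|\EE|/5}$ whose nonzero differences avoid $\mathcal B$. By \eqref{sep}, $h^2(\Pi_\theta,\Pi_{\theta'})\ge\rho/512$ for distinct $\theta,\theta'\in\Theta$.

\subsubsection*{Conclusion}
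Let $\theta$ be uniform on $\Theta$. Any rule recovers $\theta$ from the sample with probability at most
\[
\frac14+\frac1{|\Theta|}\Big(\sum_{\alpha\text{ of kind (a) or (b)}}\ \sup_\theta\Pi_\theta(\alpha)\Big)^n\le\frac14+\frac{(1+2\rho)^n}{|\Theta|}\le\frac14+\ell^{-|\EE|/10}\le\frac12.
\]
Apply this to the $\Pi_\theta$ closest to an arbitrary estimator $\widehat\Pi$. With probability at least $1/2$, the squared loss of $\widehat\Pi$ is at least $\rho/2048$. Since $\rho\asymp kD(\log\log n)/n$, the proof is complete.

\subsection{Proofs of Corollaries~\ref{finite} and~\ref{besov}}
Complementation maps $\D_{p,k}$ isometrically onto $\D_{p,p-k}$ \citep{Ly}, and $\bar kp\le2k(p-k)$. The upper bounds of Corollary~\ref{finite} thus follow from Theorem~\ref{main} with the single space $\C^p$, of real dimension $2p$.

For the lower bound we use Assouad's argument. Let $d=k(p-k)$ and $\delta^2=1/(8\max(n,d))$. For a $(p-k)\times k$ matrix $\epsilon$ with entries in $\{0,1\}$, let $W_\epsilon$ be the vector of maximal minors of the matrix obtained by stacking $\mathrm{Id}_k$ on $\delta\epsilon$. The projection process on its column space has density $\Pi_\epsilon=|W_\epsilon|^2/\norm{W_\epsilon}^2$. By Hadamard's inequality, $1\le\norm{W_\epsilon}^2\le e^{d\delta^2}\le2$.

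If $\epsilon$ and $\epsilon'$ differ in one entry, multilinearity and the same inequality give $\norm{W_\epsilon-W_{\epsilon'}}^2\le2\delta^2$. Normalization is a contraction outside the open unit ball, so $h^2(\Pi_\epsilon,\Pi_{\epsilon'})\le\delta^2$. The laws of the two samples are then within total variation $1/2$. For uniform $\epsilon$, any estimator of $\epsilon$ therefore makes at least $d/4$ errors on average.

Each entry of $\epsilon$ corresponds to its own configuration $\alpha$, obtained from $\{1,\dots,k\}$ by one exchange. At this configuration, $\sqrt{\Pi_\epsilon(\alpha)}$ is $0$ if the entry is $0$, and is at least $\delta/2$ otherwise. Estimate the entry by comparing $\widehat\Pi(\alpha)^{1/2}$ with $\delta/4$. Each error contributes at least $\delta^2/32$ to $h^2(\Pi_\epsilon,\widehat\Pi)$, so $R_n(\D_{p,k})\ge d\delta^2/128$. Finally, $\D(\C^p,k)$ contains $\D_{p,k'}$ for $k'=\min(k,\lfloor p/2\rfloor)$, and $k'(p-k')\ge kp/6$.

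For Corollary~\ref{besov}, put $x_j=\lambda_j^2B_j^2$ and $y_j=\log(1+j)/n$. If $x_j\le y_j$, then $\lambda_j^2\le x_j^{1-\vartheta}y_j^\vartheta$. Otherwise, the choice $D=\lceil(x_j/y_j)^{1-\vartheta}\rceil$ gives $O_j\le C'x_j^{1-\vartheta}y_j^\vartheta$. It remains to sum over $j$ in Theorem~\ref{main}(ii).

\begin{thebibliography}{99}
\bibitem[Akakpo(2009)]{Ak} Akakpo, N. (2009). \emph{Estimation adaptative par s\'election de partitions en rectangles dyadiques}. PhD thesis, Universit\'e Paris XI.

\bibitem[Alth\"ofer et~al.(1993)]{ADDJS} Alth\"ofer, I., Das, G., Dobkin, D., Joseph, D., and Soares, J. (1993). On sparse spanners of weighted graphs. \emph{Discrete Comput. Geom.}, 9:81--100.

\bibitem[Bandeira et~al.(2013)]{BaSS} Bandeira, A.~S., Singer, A., and Spielman, D.~A. (2013). A Cheeger inequality for the graph connection Laplacian. \emph{SIAM J. Matrix Anal. Appl.}, 34:1611--1630.

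\bibitem[Baraud(2013)]{B13} Baraud, Y. (2013). Estimation of the density of a determinantal process. \emph{Confluentes Math.}, 5(1). We follow the numbering of arXiv:1201.6551.

\bibitem[Baraud(2026)]{B26} Baraud, Y. (2026). Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426.

\bibitem[Batson et~al.(2012)]{BSS} Batson, J., Spielman, D.~A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721.

\bibitem[Belhadji et~al.(2020)]{BBC} Belhadji, A., Bardenet, R., and Chainais, P. (2020). A determinantal point process for column subset selection. \emph{J. Mach. Learn. Res.}, 21.

\bibitem[Birg\'e(2006)]{Bi06} Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42:273--325.

\bibitem[Brunel et~al.(2017)]{BMRU} Brunel, V.-E., Moitra, A., Rigollet, P., and Urschel, J. (2017). Rates of estimation for determinantal point processes. arXiv:1706.00961.

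\bibitem[Dudley(1978)]{Du} Dudley, R.~M. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.}, 6:899--929.

\bibitem[Erd\H{o}s and Sachs(1963)]{ES} Erd\H{o}s, P. and Sachs, H. (1963). Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12:251--257.

\bibitem[Hough et~al.(2006)]{HKPV} Hough, J.~B., Krishnapur, M., Peres, Y., and Vir\'ag, B. (2006). Determinantal processes and independence. \emph{Probab. Surv.}, 3:206--229.

\bibitem[Indyk(2006)]{In} Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53:307--323.

\bibitem[K\H{o}v\'ari et~al.(1954)]{KST} K\H{o}v\'ari, T., S\'os, V.~T., and Tur\'an, P. (1954). On a problem of K. Zarankiewicz. \emph{Colloq. Math.}, 3:50--57.

\bibitem[Lyons(2003)]{Ly} Lyons, R. (2003). Determinantal probability measures. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 98:167--212.

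\bibitem[Rising et~al.(2015)]{RKT} Rising, J., Kulesza, A., and Taskar, B. (2015). An efficient algorithm for the symmetric principal minor assignment problem. \emph{Linear Algebra Appl.}, 473:126--144.

\bibitem[Urschel et~al.(2017)]{UBMR} Urschel, J., Brunel, V.-E., Moitra, A., and Rigollet, P. (2017). Learning determinantal point processes with moments and cycles. arXiv:1703.00539.

\bibitem[Warren(1968)]{Wa} Warren, H.~E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178.

\bibitem[Zhang and Kileel(2023)]{ZK} Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
\end{thebibliography}
\end{document}
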